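# Approximate Capacity of Over-the-Air Aggregation with a Large Crowd of Weak Devices: A Maximum Law and a Factor-Two Failure of the Cut-Set Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** One round of wireless federated learning consists of a noisy broadcast followed by over-the-air aggregation. If the receiver must work from the aggregate alone, this round is a Gaussian diamond network. We bound the information that it can carry under arbitrary coding.

Consider a crowd of $N\ge1000M^2V^5$ identical devices with total downlink signal-to-noise ratio (SNR) $M\ge1$ and total uplink SNR $V\ge1$, together with $K_0$ other devices with arbitrary gains. We show that the capacity equals the *larger* of the crowd's analog rate and the capacity of the other devices, up to $\ln K_0+\frac12\ln\ln(e+V)+O(1)$ nats. The cut-set bound can instead equal their *sum*, to first order. If the other devices have strong enough downlinks, analog aggregation with optimal power control is within $\frac12\ln\ln(e+V)+O(1)$ of capacity. Finally, over all Gaussian diamond networks, the worst-case ratio of the cut-set bound to the capacity tends to exactly two at high rates.

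## I. Introduction

In wireless federated learning (FL), a parameter server (PS) broadcasts a model and the devices return their local versions simultaneously, so that the channel adds them up. This is called over-the-air computation (AirComp). Guo et al. [1] studied analog transmission on both links. They let the transmit powers set the aggregation weights, and chose the devices and powers to minimize the combined downlink and uplink noise. Their solution is optimal within that analog scheme, which leaves open how much is lost by not coding.

A broadcast channel followed by a multiple access channel is the diamond network of Schein and Gallager [2], and the program in [1] maximizes its amplify-and-forward SNR. The capacity of this network is unknown. For $K$ identical relays, the authors in [3] showed that amplify-and-forward is within 1.8 bits of the cut-set bound. For unequal relays, they obtained a factor $O(\log^4K)$ with bursty transmission. The authors in [4] showed that amplify-and-forward can lose half of the capacity. The authors in [5] came within $O(\log K)$ bits of the cut-set bound by digital schemes. In large AirComp systems, however, the capacity itself may be only of order $\log K$, and these results then leave its leading term undetermined.

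Converses sharper than the cut-set bound are known for networks with noiseless relay links [6]–[8]. Uncoded transmission is known to be optimal for sensor networks that are symmetric [9] or whose gains satisfy a matching condition [10]. To our knowledge, no earlier result gives the leading term when many weak devices share a Gaussian uplink with much stronger ones. This paper treats that case, with the following contributions.

- **A converse for arbitrary codes (Theorem 1).** A sufficiently large crowd of weak devices cannot deliver information without also injecting noise that masks the other devices. The bound allows any block length, any device processing, and any number of other devices.
- **A maximum law (Theorem 2).** For such a crowd of identical devices, selecting either the crowd or the other devices achieves capacity up to the gap stated in the abstract. If the other devices have strong downlinks, the design of [1] is itself nearly optimal among all codes.
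- **The exact high-rate looseness of the cut-set bound (Theorem 3).** In every Gaussian diamond network, the bound is at most twice the capacity plus one bit. The factor two is attained asymptotically with only two types of devices.

We do not obtain a constant-gap formula for every diamond network, and we make no claim about multi-round training loss. Our constants are large and not optimized.

Section II gives the model. Section III develops the converse. Section IV applies it to device selection and power control, and Section V concludes.

*Notation:* Rates are in nats. $h$ is differential entropy, $I(\cdot;\cdot)$ is mutual information, $\mathbf I$ is the identity matrix, and $\preceq$ is the positive semidefinite order. Symbols based on $Z$, $G$ and $\Xi$ are standard Gaussian vectors in $\mathbb R^n$, independent of everything else unless stated otherwise.

## II. System Model

### A. Preliminaries

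Device $k\in\mathcal K$ has downlink SNR $a_k>0$ and uplink SNR $b_k>0$, both fixed and known. We use real channels, since a complex channel with known phase is two real ones. A round of $n$ channel uses has three steps.

1. **Broadcasting:** A random vector $X$ with $\mathbb E\|X\|^2\le n$ is sent. Device $k$ receives $Y_k=\sqrt{a_k}X+Z_k$.
2. **Local processing:** Device $k$ applies any map, possibly with private randomness, to $Y_k$. The result $X_k$ satisfies $\mathbb E\|X_k\|^2\le nb_k$.
3. **Aggregation:** The PS receives $Y=\sum_kX_k+Z$.

The capacity $C$ is the largest rate at which a message carried by $X$ can be decoded from $Y$. By Fano's inequality, any uniform bound on $I(X;Y)/n$ also bounds $C$. The cut-set bound is
$$
C\le\bar C=\sup\ \min_{\mathcal H\subseteq\mathcal K}I(X,X_{\mathcal H^c};Y,Y_{\mathcal H}\mid X_{\mathcal H}),
$$
where the supremum is over all joint laws of scalar inputs meeting the power constraints.

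### B. Analog Aggregation

If $X_k=c_kY_k$, the best end-to-end SNR is
$$
\Gamma=\max\left\{\frac{(\sum_kc_k\sqrt{a_k})^2}{1+\sum_kc_k^2}\;:\;c_k\ge0,\ c_k^2(1+a_k)\le b_k\right\},\tag{1}
$$
and $C\ge\frac12\ln(1+\Gamma)$. After rescaling its variables and coefficients, the individual-power problem in [1, Sec. IV] minimizes the reciprocal of this ratio.

**Remark 1.** The receiver is not given $X$. This matches the aggregation rule of [1], which builds the new model from $Y$ alone. The model also describes one-shot federated estimation. There $X$ is the unknown true model, $Y_k/\sqrt{a_k}$ is a local estimate, and $a_k$ is proportional to the local sample size.

## III. Converse Analysis

### A. Preliminaries

Split $\mathcal K$ into a crowd $\mathcal N$ of $N$ devices and a set $\mathcal O$ of $K_0\ge1$ other devices.

**Assumption 1 (Large crowd).** For some $M,V\ge1$, we have $N\ge1000M^2V^5$, and every $k\in\mathcal N$ has $a_k\le a:=M/N$ and $b_k\le b:=V/N$.

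Fix $\mathcal H\subseteq\mathcal O$ and define
$$
s=1+\sum_{k\in\mathcal H}a_k,\qquad B_{\mathcal H}=\Big(\sum_{k\in\mathcal O\setminus\mathcal H}\sqrt{b_k}\Big)^2,\qquad \ell=\ln(e+V),
$$
$$
t=a/s,\qquad \varepsilon=s/M,\qquad \sigma^2=N/\ell,\qquad S=\sum_{k\in\mathcal N}X_k.
$$
We may assume $a_k=a$ on $\mathcal N$, because a device can add noise to its own observation. We may also assume $n\ge N\ln N$, because repeating a code independently preserves $I(X;Y)/n$.

The *generic device* picks $k\in\mathcal N$ uniformly and applies the map of device $k$. Let $F$ be its output on a fresh observation $\sqrt aX+Z'$, so $\mathbb E\|F\|^2\le nb$. A genie will give the PS the pair $W=(W_0,W_1)$, where
$$
W_0=X+\Xi_0,\qquad W_1=X+\Xi_1/\sqrt s.
$$

We use four standard facts, along with their conditional versions.

**(F1)** For independent $A_1,A_2,A_3$,
$$
h(A_1+A_2+A_3)-h(A_2+A_3)\le h(A_1+A_3)-h(A_3).
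$$
This is the Kaimanovich–Vershik inequality [11], a form of data processing. In particular, the entropy increase caused by several independent summands is at most the sum of their separate increases.

**(F2)** If $Z$ is independent of $(A,R)$, then
$$
h(A+Z)\le h(A+R+Z)+\tfrac n2\ln\big(2+2\,\mathbb E\|R\|^2/n\big).
$$
Indeed, $h(A+Z)\le h(A+\sqrt2Z)$. Subtracting a noisy copy of $R$ from a noisy copy of $A+R$ gives $I(A;A+\sqrt2Z)\le I(A+R;A+R+Z)+I(R;R+Z)$.

**(F3)** If $G'=\rho G+\sqrt{1-\rho^2}Z$ and $G-G'-U$ is a Markov chain, then $I(G;U)\le\rho^2I(G';U)$. Indeed, the conditional entropy power inequality and convexity give
$$
e^{-2I(G;U)/n}\ge\rho^2e^{-2I(G';U)/n}+1-\rho^2\ge e^{-2\rho^2I(G';U)/n}.
$$

**(F4)** The operator $\mathsf P_\rho g(z)=\mathbb E\,g(\rho z+\sqrt{1-\rho^2}Z)$ multiplies the degree-$j$ Hermite component of $g$ by $\rho^j$. The operator $\Delta-z\cdot\nabla$ multiplies it by $-j$. Borell's reverse hypercontractivity [12] states that $\mathbb E\ln\mathsf P_{\sqrt t}g\ge(1-t)^{-1}\ln\mathbb E g^{1-t}$ for $g>0$. When $\mathbb Eg=1$, Jensen's inequality then gives
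$$
\mathbb E\ln\mathsf P_{\sqrt t}g\ge-\tfrac t{1-t}\,\mathbb E[g\ln g].\tag{2}
$$

### B. Theoretical Results on Capacity

Since $n$ is unbounded for fixed $N$, we cannot treat $S$ as Gaussian by a central limit theorem. We instead construct a Gaussian noise that the crowd's own noise already hides (Lemmas 1 and 2). We then show that an amplified copy of it removes almost all information from $Y$ (Lemmas 3–5).

Let $q_0=\lceil V\rceil+1$. For an integer $q\in[q_0,q_0^2)$, put $m=\lfloor N/(q\ell)\rfloor$ and $\rho=\sigma/m$. We have $V\le q\le9V^2$, $\ell\le2V$ and $m\ge N/(2q\ell)$. Assumption 1 therefore gives
$$
2q^2a\le1,\quad mb\le1,\quad m\rho^2\le2q,\quad\rho<1,\quad m^2\rho^4b\le1,\quad t\le\tfrac14,\quad4N^2t^2b\le1.\tag{3}
$$

**Lemma 1.** There exist such a $q$ and a random vector $T$, generated from $W_0$ and fresh randomness, with
$$
h(F+T+\sqrt bZ\mid W_0)-h(T+\sqrt bZ\mid W_0)\le3n/q.\tag{4}
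$$
Moreover, the sum $\bar T$ of $m$ copies of $T$, independent given $W_0$, satisfies
$$
h(S+\bar T+Z\mid X,W)-h(S+Z\mid X)\le2n.\tag{5}
$$

*Proof.* Let $F_1,F_2,\dots$ be copies of $F$ that are independent given $X$, and let $J(j)=h(F_1+\dots+F_j+\sqrt bZ\mid X)$. This function is nondecreasing, and
$$
J(q_0^2)-J(0)\le\tfrac n2\ln(1+q_0^2)\le2n\ln q_0\le\sum_{q=q_0}^{q_0^2-1}\frac{2n}q.
$$
Hence some $q$ in the range has $J(q+1)-J(q)\le2n/q$.

Generate $q$ observations by adding to $\sqrt aW_0$ jointly Gaussian noises with covariance $(\mathbf I_q-a\mathbf 1\mathbf 1^T)\otimes\mathbf I_n$. Given $X$ alone, these observations are independent $\mathcal N(\sqrt aX,\mathbf I)$ vectors. Feed them to independent generic devices, and let $T$ be the sum of the outputs.

Given $X$, the observations carry $-\frac n2\ln(1-qa)\le nqa$ nats about $W_0$. Therefore
$$
h(T+\sqrt bZ\mid W_0)\ge J(q)-nqa.
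$$
Given $W_0$, the vector $T$ is independent of $(X,F)$. Therefore
$$
h(F+T+\sqrt bZ\mid W_0)\le J(q+1)+I(X;F\mid W_0)\le J(q+1)+na/2.
$$
Subtracting and using (3) proves (4).

For (5), reveal the index chosen by the generic device, at a cost of at most $\ln N$. If the index is $k$, remove $X_k$ from $S$ by (F1). This gives
$$
h(S+F+Z\mid X)-h(S+Z\mid X)\le\ln N+\frac1N\sum_{k\in\mathcal N}I(X_k;S+Z\mid X).
$$
The $X_k$ are independent given $X$, so the last sum is at most $I(S;S+Z\mid X)\le\frac n2\ln(1+V)$. The right side is thus at most $2n\ell/N$.

By (F1) given $X$, adding one copy of $T$ raises the entropy by at most $2nq\ell/N$. Further conditioning on $W$ can only lower $h(S+T+Z\mid X)$, and it leaves $h(S+Z\mid X)$ unchanged. Finally, (F1) given $(X,W)$ bounds the left side of (5) by $2nmq\ell/N\le2n$. ∎

Call a $W$-measurable matrix $D$ *admissible* if $D=\mathbb E[F^\circ Z^{\circ T}\mid W]$ for some jointly distributed pair $(F^\circ,Z^\circ)$ such that:

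- $Z^\circ$ is standard Gaussian and independent of $W$;
- $(F^\circ,W_0)$ has the same law as $(F,W_0)$.

**Lemma 2.** Every admissible $D$ satisfies
$$
h(S+\sigma DG+Z\mid X,W)-h(S+Z\mid X)\le10n.
$$

*Proof.* For $j\le m$, let $Z_j^\circ=\rho G+\sqrt{1-\rho^2}G_j$. Draw $F_j^\circ$ from the conditional law of $F^\circ$ given $(Z^\circ,W)=(Z_j^\circ,W)$, using fresh randomness. Put
$$
P=\sum_jF_j^\circ-m\,\mathbb E[F^\circ\mid W].
$$
By (F4), the linear part of $\mathbb E[P\mid G,W]$ is $m\rho DG=\sigma DG$, and its higher-order part has mean square at most $m^2\rho^4nb$. The fluctuation of $P$ around this conditional mean has mean square at most $mnb$. Hence $\mathbb E\|P-\sigma DG\|^2\le2n$.

Write $\bar T=\sum_jT_j$. Since $mb\le1$, the vector $P+\bar T+Z$ can be generated from $W$ and the $m$ vectors $F_j^\circ+T_j+\sqrt bZ_j'$. These are independent given $(G,W)$. By (F3) and (4),
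$$
\begin{aligned}
I(G;P+\bar T+Z\mid W)
&\le m\rho^2\big[h(F^\circ+T+\sqrt bZ\mid W)-h(T+\sqrt bZ\mid W_0)\big]\\
&\le m\rho^2\cdot3n/q\le6n.
\end{aligned}
$$
To apply (4), we dropped the conditioning on $W_1$ and used the second condition of admissibility.

In the following chain, all entropies are conditioned on $(X,W)$:
$$
\begin{aligned}
h(S+\sigma DG+Z)&\le h(S+\bar T+\sigma DG+Z)\\
&\overset{(a)}\le h(S+\bar T+P+Z)+\tfrac n2\ln6\\
&\overset{(b)}\le h(S+\bar T+P+Z\mid G)+6n+\tfrac n2\ln6\\
&\overset{(c)}\le h(S+\bar T+Z)+6n+\tfrac n2\ln12.
\end{aligned}
$$
Here $(a)$ is (F2), and $(b)$ uses the preceding bound and data processing. Step $(c)$ uses (F1) and the bound $mnb\le n$ on the conditional fluctuation of $P$. Applying (5) completes the proof. ∎

The next lemma splits a device's output into a part that is cheap to reveal and a part controlled by an admissible matrix. Observing a vector through noise shaped by its posterior covariance is an idea from Eldan's stochastic localization [13].

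**Lemma 3.** There is a $W_0$-dependent linear channel $F\to U$ with nondegenerate Gaussian noise such that $I(F;U\mid W_0)\le\varepsilon n/2$. Moreover, if $F'$ is a fresh sample from the law of $F$ given $(U,W_0)$, then
$$
\mathbb E[(F-F')(F-F')^T\mid W_0]\preceq\frac2\varepsilon D_3D_3^T+\frac2N\mathbf I\tag{6}
$$
for an admissible matrix $D_3$ that depends only on $W_0$.

*Proof.* Condition on $W_0$. For $\Sigma\succ0$, let $U_\tau=\tau\Sigma^{-1/2}F+\beta_\tau$ for $0\le\tau\le\varepsilon$, where $\beta$ is an independent Brownian motion. Let $\hat F_\tau$ be the posterior mean and $E_\tau$ the covariance of $F-\hat F_\tau$. Put $\bar E(\Sigma)=\varepsilon^{-1}\int_0^\varepsilon E_\tau\,d\tau$.

The matrix $E_\tau$ is at most $\operatorname{Cov}F$ and is a nondecreasing function of $\Sigma/\tau$. Thus $\bar E$ is monotone. It is also continuous, since a matrix between $(1-\alpha)\Sigma$ and $(1+\alpha)\Sigma$ gives errors between those at times $\tau/(1\mp\alpha)$. Iterating $\Sigma\mapsto\mathbf I/N+\bar E(\Sigma)$ from $\mathbf I/N$ therefore converges to a fixed point
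$$
\Sigma=\mathbf I/N+\bar E,
$$
which is measurable in $W_0$.

Take $U=U_\varepsilon$, which is sufficient for the whole path. Duncan's formula [14] gives
$$
I(F;U)=\tfrac\varepsilon2\operatorname{tr}(\Sigma^{-1}\bar E)\le\varepsilon n/2.
$$
By the innovations theorem [15], $U_\tau-\int_0^\tau\Sigma^{-1/2}\hat F_u\,du$ is a standard Brownian motion. Hence
$$
Z^\circ=\varepsilon^{-1/2}\Big(\beta_\varepsilon+\int_0^\varepsilon\Sigma^{-1/2}(F-\hat F_\tau)\,d\tau\Big)
$$
is standard Gaussian. Taking the pair $(F,Z^\circ)$ independent of $W_1$ given $W_0$ shows that
$$
D_3=\mathbb E[FZ^{\circ T}]=\sqrt\varepsilon\,\bar E\,\Sigma^{-1/2}
$$
is admissible. Since $\bar E$ and $\Sigma$ commute, $D_3D_3^T=\varepsilon\bar E\Sigma^{-1}\bar E\succeq\varepsilon(\bar E-\mathbf I/N)$. The left side of (6) equals $2E_\varepsilon\preceq2\bar E$. ∎

Apply this channel and this resampling independently to every $X_k$ in the crowd, obtaining $U_k$ and $X_k'$. For a uniform index $k$, the triple $(X_k,U_k,X_k')$ has the law of $(F,U,F')$ given $(X,W_0)$. The next argument adapts that of Liu and Özgür [7] to many devices.

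**Lemma 4.** $I\big(X;(U_k)_{k\in\mathcal N}\mid W\big)\le n$.

*Proof.* Let $Q_k(\cdot\mid W)$ be the law of $U_k$ when device $k$ is fed $\sqrt aW_1+\sqrt{1-t}Z$. The $U_k$ are independent given $(X,W)$. Using $\prod_kQ_k$ as a reference measure bounds the mutual information by $\sum_k\mathbb E\,\mathrm{KL}(P_{U_k|X,W_0}\|Q_k)$.

Fix $(X,W_0)$. Let $p(u)$ be the density of $U_k$, and let $p(u)g_u(z)$ be its density given $Z_k=z$. Then $Q_k(u\mid W)=p(u)\,\mathsf P_{\sqrt t}g_u(\Xi_1)$. By (2), the $k$-th expected divergence is at most $\frac t{1-t}I(Y_k;U_k\mid X,W_0)$.

By data processing, these informations sum to at most $N\,I(F;U\mid W_0)\le N\varepsilon n/2$. Finally, $tN\varepsilon=1$ and $t\le1/4$. ∎

**Lemma 5.** There are admissible matrices $D_1,D_2$ and a function $\alpha(W)$ such that
$$
\sum_{k\in\mathcal N}\mathbb E[X_k-X_k'\mid X,W_0]=\alpha(W)-N\sqrt{\tfrac t{1-t}}\,(D_1-D_2)\Xi_1+R_1,
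$$
where $\mathbb E\|R_1\|^2\le n$.

*Proof.* Feed $\sqrt aW_1+\sqrt{1-t}Z^\circ$ to the generic device. Let $D_1$ be the conditional correlation, given $W$, of its output with $Z^\circ$. Define $D_2$ in the same way from the resampled output. Given $(X,W_0)$, this input has the law of a true observation, and resampling preserves the law given $W_0$. Hence both matrices are admissible.

Fix $(X,W_0)$. Let $\psi(y)$ be the mean of $F-F'$ on input $y$, and let $\psi_j$ be the Hermite components of $z\mapsto\psi(\sqrt aX+z)$. The sum in the lemma is $N\psi_0$.

The smooth function $g(w)=\mathbb E\,\psi(\sqrt aw+\sqrt{1-t}Z)$ does not depend on $X$. Its value and Jacobian at $W_1$ are
$$
g(W_1)=\sum_jt^{j/2}\psi_j(\Xi_1),\qquad\nabla g(W_1)=\sqrt{\tfrac a{1-t}}\,(D_1-D_2).
$$
Applying $1+\Delta-z\cdot\nabla$ in the variable $\Xi_1$ yields
$$
g(W_1)+\frac{\Delta g(W_1)}s-\frac{\nabla g(W_1)\Xi_1}{\sqrt s}=\psi_0-\sum_{j\ge2}(j-1)t^{j/2}\psi_j(\Xi_1).
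$$
For $t\le1/4$ and $j\ge2$, we have $(j-1)t^{j/2}\le t$. The last sum thus has mean square at most $t^2\,\mathbb E\|F-F'\|^2\le4t^2nb$. Multiply by $N$ and use (3). ∎

**Theorem 1.** *Under Assumption 1, for every $\mathcal H\subseteq\mathcal O$, every $n$, and all inputs and device maps meeting the power constraints,*
$$
\frac1nI(X;Y)\le\frac12\ln\Big[\Big(1+\sum_{k\in\mathcal H}a_k\Big)(1+B_{\mathcal H})+M\ln(e+V)\Big]+42.\tag{7}
$$

*Proof.* See the Appendix. ∎

**Remark 2.** The bound has three features.

1. The product in (7) is the usual cut value for the other devices alone. The crowd contributes an additive term *inside* the logarithm.
2. The crowd can place a coherent signal of power about $MV$ at the PS, yet $V$ enters the bound only through $\ln\ln(e+V)$.
3. A sum constraint $\sum_{k\in\mathcal N}b_k\le V$ is also covered. For any power split, fewer than $N/M$ devices exceed power $MV/N$, and their downlink SNRs total at most one. Move them into $\mathcal H$, replace them by silent devices, and apply Assumption 1 and (7) with $MV$ in place of $V$.

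## IV. Device Selection and Power Control

### A. Problem Formulation

Let the crowd devices be identical, with $a_k=M/N$ and $b_k=V/N$. Selecting only the crowd and using analog aggregation gives SNR $MV/(1+a+V)\ge M/3$. Hence the rate
$$
R_{\rm c}=\tfrac12\ln(1+M/3)
$$
is achievable. Selecting only $\mathcal O$ achieves the capacity $C_0$ of that subnetwork. We ask how much can be gained by using both groups, and whether the cut-set bound predicts this gain.

### B. Near-Optimal Solution

**Theorem 2.** *Let Assumption 1 hold, with $a_k=M/N$ and $b_k=V/N$ on $\mathcal N$.*

1. *For arbitrary gains on $\mathcal O$,*
$$
\max\{C_0,R_{\rm c}\}\le C\le\max\{C_0+\ln K_0,\ R_{\rm c}+\tfrac12\ln\ln(e+V)\}+44.
$$
2. *If $a_k\ge B:=(\sum_{j\in\mathcal O}\sqrt{b_j})^2$ for all $k\in\mathcal O$, then for any $K_0$,*
$$
0\le C-\tfrac12\ln(1+\Gamma)\le\tfrac12\ln\ln(e+V)+43.
$$

*Proof.* The lower bounds were given above. Chern and Özgür [5, Theorem 3.3, Eqs. (11) and (13)] proved a bound that, for real channels, reads
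$$
\min_{\mathcal H\subseteq\mathcal O}\ \tfrac12\ln\Big[\Big(1+\sum_{k\in\mathcal H}a_k\Big)(1+B_{\mathcal H})\Big]\le C_0+\ln K_0.
$$
Inserting the minimizing $\mathcal H$ into (7) proves part 1.

For part 2, let the devices in $\mathcal O$ amplify at full power while the crowd is silent. The numerator in (1) is at least $B^2/(1+B)$, and the denominator is at most $1+B/(1+B)$. Hence $1+\Gamma\ge(1+B)/2$. Since also $\Gamma\ge M/3$, we obtain $1+B+M\ell\le5\ell(1+\Gamma)$. Now apply (7) with $\mathcal H=\emptyset$. ∎

**Remark 3.** Theorem 1 holds for every input law, so it also limits estimation. For $X\sim\mathcal N(0,\mathbf I)$, the mean squared error per entry is at least $e^{-2I(X;Y)/n}$, while analog aggregation attains $1/(1+\Gamma)$. Under the conditions of part 2, no code with one channel use per entry improves on this error by more than a factor $O(\ln(e+V))$.

**Theorem 3.** *Every Gaussian diamond network satisfies*
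$$
\bar C\le\ln(2+\Gamma)\le2C+\ln2.\tag{8}
$$
*Conversely, let $M\ge1$. Take $N\ge1000M^7$ devices with $a_k=b_k=M/N$, and one device with $(a_0,b_0)=(M^2,M)$. Then*
$$
\bar C\ge\ln M-\tfrac12\ln8,\qquad\tfrac12\ln(1+M)\le C\le\tfrac12\ln\big(1+M+M\ln(e+M)\big)+42.\tag{9}
$$
*Consequently, the supremum of $\bar C/C$ over all networks with $C\ge r$ tends to $2$ as $r\to\infty$.*

*Proof.* For (8), we use the solution of (1) to choose a random cut. As in [3], the inputs on the receiver's side of the cut are used to predict the remaining inputs.

Let $c$ be optimal in (1), and put $\vartheta=(1+\sum_kc_k^2)/\sum_kc_k\sqrt{a_k}$. The first-order conditions give
$$
c_k=\min\{\sqrt{b_k/(1+a_k)},\ \vartheta\sqrt{a_k}\}.
$$
Define $x_k=c_k/(\vartheta\sqrt{a_k})\in(0,1]$ and $p_k=\vartheta c_k\sqrt{a_k}-c_k^2\ge0$. Direct substitution gives
$$
\sum_ka_kx_k=\Gamma,\qquad\sum_kp_k=1.
$$
When $x_k<1$, it also gives $b_k=(1+a_k)p_ko_k$, where $o_k=x_k/(1-x_k)$.

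For any admissible law of the inputs, any cut $\mathcal H$, and any real numbers $e_k$, the cut value is at most
$$
\tfrac12\ln\Big(1+\sum_{k\in\mathcal H}a_k\Big)+\tfrac12\ln\Big(1+\mathbb E\Big(\sum_kX_k-\sum_{k\in\mathcal H}e_kX_k\Big)^2\Big).
$$
Put each $k$ in $\mathcal H$ independently with probability $x_k$. Take $e_k=1$ if $x_k=1$, and $x_ke_k=o_k/(p_k+o_k)$ otherwise. Averaging over $\mathcal H$ splits the mean square into a bias and a variance. With sums over $\{k:x_k<1\}$, their total is at most
$$
\Big(\sum_k\frac{p_k\sqrt{b_k}}{p_k+o_k}\Big)^2+\sum_k\frac{o_kb_k}{(p_k+o_k)^2}
\le\sum_k\frac{b_k}{p_k+o_k}\le\sum_k(p_k+a_kx_k)\le1+\Gamma.
$$
The first step is Cauchy–Schwarz, and the second uses $p_k\le1$. Jensen's inequality now gives $\bar C\le\frac12\ln(1+\Gamma)+\frac12\ln(2+\Gamma)$, which proves (8).

In (9), the lower bound on $C$ is decode-and-forward through device $0$. The upper bound is (7) with $\mathcal H=\emptyset$.

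To bound $\bar C$ from below, take independent Gaussian $X$ and $X_0$ at full power. On the crowd, take $X_k=\sqrt{b/2}\,(G+G_k)$. A cut with $0\in\mathcal H$ has value at least $\ln M$. Any other cut, with $j$ crowd devices in $\mathcal H$, has value at least
$$
\tfrac12\ln\Big[(1+ja)\Big(1+M+\frac{b(N-j)^2}{2(1+j)}\Big)\Big].
$$
If $j\ge N/2$, the bracket is at least $M^2/2$. If $j<N/2$, it is at least $abN^2/8=M^2/8$. Letting $M\to\infty$ gives the last assertion. ∎

**Remark 4.** The loss in (9) comes from spreading the observation over many devices. Replace the crowd by one device with the same pooled downlink SNR $M$ and uplink SNR $M^2$, which is about the coherent signal power that the crowd can deliver. The result of [5] then gives $C\ge\ln M-\ln2$, twice the former capacity to first order.

## V. Conclusion

We determined the approximate capacity of a broadcast–aggregation round shared by a sufficiently large crowd of identical weak devices and $K_0$ arbitrary devices. Up to $\ln K_0+\frac12\ln\ln(e+V)+O(1)$ nats, it suffices to select the better of the two groups. When the other devices have strong downlinks, analog aggregation with power control is nearly optimal among all codes. This holds even in networks where the cut-set bound suggests twice the rate, and two is the largest such factor at high rates. Crowds too small for Assumption 1 remain the main obstacle to a formula for all diamond networks.

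## Appendix: Proof of Theorem 1

Give the PS the side information $\mathcal G=(W,(Y_k,X_k)_{k\in\mathcal H})$. It is generated from Gaussian observations of $X$ with total SNR $2s$. Hence
$$
I(X;Y)\le\tfrac n2\ln(3s)+I(X;Y\mid\mathcal G).\tag{10}
$$
Given $\mathcal G$, we may subtract the signals of $\mathcal H$ and take $Y=S+R_0+Z$. Here $R_0=\sum_{k\in\mathcal O\setminus\mathcal H}X_k$, so $\mathbb E\|R_0\|^2\le nB_{\mathcal H}$. Define
$$
G_*=\sigma\sum_{i=1}^3D_iG_i,\qquad\Omega=\mathbf I+\sigma^2\sum_{i=1}^3D_iD_i^T,\qquad\theta=1+B_{\mathcal H}+\frac{M\ell}s,
$$
and let
$$
Y^+=S+R_0+\sqrt\theta\,(Z+G_*).
$$
Given $W$, the last term is Gaussian with covariance $\theta\Omega\succeq\mathbf I$.

*Step 1: Passing from $Y$ to $Y^+$.* We have $h(Y\mid\mathcal G)\le h(Y^+\mid\mathcal G)$. Also,
$$
\begin{aligned}
h(Y^+\mid X,\mathcal G)-h(Y\mid X,\mathcal G)
&\overset{(a)}\le h(S+\sqrt\theta(Z+G_*)\mid X,W)-h(S+Z\mid X)\\
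&\overset{(b)}\le\tfrac n2\ln\theta+h(S+Z+G_*\mid X,W)-h(S+Z\mid X)\\
&\overset{(c)}\le\tfrac n2\ln\theta+30n.
\end{aligned}
$$
Step $(a)$ removes $R_0$ by (F1). Step $(b)$ applies (F1) to the increase of the Gaussian covariance from $\Omega$ to $\theta\Omega$. Step $(c)$ uses (F1) and Lemma 2 for each $D_i$. Therefore
$$
I(X;Y\mid\mathcal G)\le I(X;Y^+\mid\mathcal G)+\tfrac n2\ln\theta+30n.\tag{11}
$$

*Step 2: Bounding the information in $Y^+$.* Reveal all $U_k$ and $X_k'$. The $X_k'$ are generated from $(U_k,W_0)$, and the observations of $\mathcal H$ are independent of them given $(X,W)$. By Lemma 4, revealing them costs at most $n$ nats.

The PS can now subtract $\sum_kX_k'+\alpha(W)$ from $Y^+$. By Lemma 5, what remains is the Gaussian noise plus $R=R_0+R_1+R_2+R_3$, where
$$
R_2=-N\sqrt{\tfrac t{1-t}}\,(D_1-D_2)\Xi_1,\qquad
R_3=\sum_{k\in\mathcal N}\big(X_k-X_k'-\mathbb E[X_k-X_k'\mid X,W_0]\big).
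$$
Using $\mathcal N(0,\theta\Omega)$ as a reference measure gives
$$
I(X;Y^+\mid\mathcal G)\le n+\frac{\mathbb E[R^T\Omega^{-1}R]}{2\theta}\le n+\frac2\theta\sum_{i=0}^3\mathbb E[R_i^T\Omega^{-1}R_i].\tag{12}
$$
Since $\Omega\succeq\mathbf I$, the terms $i=0$ and $i=1$ are at most $nB_{\mathcal H}$ and $n$.

For $i=2$, the matrix $L=\sigma[D_1,D_2]$ satisfies $LL^T\preceq\Omega$, so $L^T\Omega^{-1}L\preceq\mathbf I$. Thus
$$
\mathbb E[R_2^T\Omega^{-1}R_2]\le\frac{N^2t}{(1-t)\sigma^2}\cdot2n\le\frac{3M\ell}s\,n.
$$

For $i=3$, use $\Omega^{-1}\preceq(\mathbf I+\sigma^2D_3D_3^T)^{-1}$, whose right side depends only on $W_0$. The summands of $R_3$ are centered and independent given $(X,W_0)$. By (6),
$$
\mathbb E[R_3^T\Omega^{-1}R_3]\le N\,\mathbb E\operatorname{tr}\Big[(\mathbf I+\sigma^2D_3D_3^T)^{-1}\Big(\frac2\varepsilon D_3D_3^T+\frac2N\mathbf I\Big)\Big]\le2n\Big(\frac{M\ell}s+1\Big).
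$$

The four terms total at most $5\theta n$, so (12) gives $I(X;Y^+\mid\mathcal G)\le11n$. Combining this with (10) and (11),
$$
\frac1nI(X;Y)\le\frac12\ln(3s\theta)+41\le\frac12\ln\big[s(1+B_{\mathcal H})+M\ell\big]+42.\qquad∎
$$
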